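\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1.}}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}

\title{Deformation models with many samples: lower bounds and optimal exponents in Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $J$ samples of size $n$, warped from an unknown template by a smooth one-parameter family of maps of $[0,1]$ that increase with the parameter. Densities are bounded above and below, and $J$ grows at most polynomially in $n$. The minimal Wasserstein variation detects departures of order $1/n$ from this model. We show that no test improves this exponent when the parameters are unrestricted, or when the deformations come from a group. If the parameters are drawn from a bounded density and the family satisfies a twist condition, the optimal rate for $J\ge n^{9/4}$ is $n^{-3/2+o(1)}$, both for testing and for estimating the template in squared Wasserstein distance. Degenerate twists produce every exponent $1+1/(k+1)$, $k\ge2$.
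\end{abstract}

\section{Introduction}\label{s:intro}
Data are often collected in many batches, each with its own distortion of the measurement scale. The normalization of gene expression arrays is a familiar instance, see \cite{Bol}. One then wants to know whether the batches really are distorted copies of a single distribution and, if so, to recover it.

In a parametric deformation model we observe independent samples $X_{1,j},\dots,X_{n,j}$, $1\le j\le J$, and the variables $\varphi_{\theta_j}(X_{i,j})$ have a common law $\mu$. The template $\mu$ and the parameters $\theta_j$ are unknown. Two-sample tests of this kind appear in \cite{FM}. Del Barrio, Lescornel and Loubes \cite{BLL} base their inference on $\inf U_n$, the least Wasserstein variation of the aligned samples around their barycenter. For fixed $J$ they obtain the null limit law of $n\inf U_n$ and a bootstrap test, see also \cite{BGLL}. Their procedure thus works at the scale $1/n$. If the $\theta_j$ were known, pooling would estimate $\mu$ with squared error $O(1/(nJ))$. We ask how much of this gain survives when they are not.

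This is an incidental parameter problem in the sense of \cite{NS}. For translations it has been studied as deconvolution with repeated measurements, see for instance \cite{LV}, \cite{HY} and \cite{CGL}. Minimax tests for two shifted curves are given in \cite{CD}. For general random measures on the line, \cite{BGKL} bounds the squared risk of the empirical barycenter by $O(1/J+1/n)$ under an integrability condition. Estimators adapted to small samples are proposed in \cite{PSWG}, and minimax rates are studied in \cite{Three}. These last three works estimate the barycenter of the unregistered laws. We know of no earlier minimax result, with $n$ and $J$ both growing, for a deformation family that is not a group.

The answer turns out to depend on how the family differs from a group. Let $R_\theta=\partial_\theta\varphi_\theta\circ\varphi_\theta^{-1}$ be the velocity field, and call $\partial_\theta\partial_x\log R_\theta(x)$ the \emph{twist}. We work with smooth one-parameter families on $[0,1]$ with positive velocity, densities bounded above and below, and $J$ at most polynomial in $n$. Up to factors $n^{o(1)}$, we prove the following.
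\begin{itemize}
\item If the $\theta_j$ are unrestricted, or if the twist vanishes identically (the case of groups), no test beats $1/n$.
\item If the twist never vanishes, the $\theta_j$ are drawn from a density bounded by $B\in[1,\sqrt n]$, and $J\ge n^{9/4}$, the optimal separation is $Bn^{-3/2}$. For fixed $B$ this is also the minimax squared risk for the template. Further samples do not change the exponent.
\item For each $k\ge2$ there are families for which, with $B$ fixed and $J\ge n^{9/4}$, both rates are $n^{-1-1/(k+1)}$.
\end{itemize}

The lower bounds use a wave packet whose phase is erased by the random deformation. Loss of phase under a random group action is well known in multi-reference alignment, see \cite{BNR}. Here there is no group, and the packet has to be localized. The upper bounds rest on showing that a template which is nearly invariant under two non-commuting deformations has little fine structure. This adapts to finite differences the commutator argument behind Heisenberg's inequality and the subelliptic estimates of \cite{Hor}.

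The model is described in Section~\ref{s:model} and the lower bounds are stated in Section~\ref{s:lower}. Section~\ref{s:test} contains the procedures that attain them. All longer proofs are gathered in Section~\ref{s:append}.

\section{A deformation model with many samples}\label{s:model}
Set $\Lambda=[-2,2]$ and $w(x)=x(1-x)$. Throughout, $(\theta,x)\mapsto\varphi_\theta(x)$ is $C^\infty$ on $\Lambda\times[0,1]$, each $\varphi_\theta$ is an increasing diffeomorphism of $[0,1]$, and
\begin{equation}\tag{\textbf{A1}}
R_\theta(x)=w(x)e^{A(\theta,x)}\quad\text{with } A\in C^\infty(\Lambda\times[0,1]).
\end{equation}
So the velocity is positive inside the interval and has simple zeros at its ends. The twist is $\tau=\partial_\theta\partial_xA$. For an integer $k\ge1$ we use two conditions, the first for lower bounds and the second for upper bounds.
\begin{equation}\tag{\textbf{C}$_k$}
\text{For some }x_0\in(0,1),\quad \partial_x^i\tau(\theta,x_0)=0\ \text{ for all }\theta\in\Lambda\text{ and }0\le i\le k-2.
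\end{equation}
\begin{equation}\tag{\textbf{T}$_k$}
\text{For all }(\theta,x),\quad\sum_{i=0}^{k-1}|\partial_x^i\tau(\theta,x)|>0\quad\text{and}\quad\tau(\theta,0)\,\tau(\theta,1)\ne0.
\end{equation}
Condition \textbf{C}$_1$ always holds, and \textbf{T}$_1$ says that $\tau$ has no zero.

The family $\varphi_\theta(x)=x+\theta w(x)/4$ satisfies \textbf{T}$_1$. Indeed, $(\partial_\theta A)(\theta,\varphi_\theta(y))=-w'(y)/(4+\theta w'(y))$, which has a positive derivative in $y$. The flow of the time-dependent field $R_\theta(x)=w(x)\exp\{\theta(x-1/3)^k\}$ satisfies both \textbf{C}$_k$ and \textbf{T}$_k$. Finally, $\tau\equiv0$ means that all the $R_\theta$ are proportional, so that the maps $\varphi_\theta\circ\varphi_0^{-1}$ lie in a one-parameter group. An example is the proportional odds family $e^\theta x/(1-x+e^\theta x)$.

Let $\D_L$ be the set of laws on $[0,1]$ with density between $1/L$ and $L$. If $\nu$ has distribution function (d.f.) $G$, we write $\nu_\theta$ for the law with d.f.\ $G\circ\varphi_\theta$. Templates belong to $\D_2$, and we fix $L$ such that $\nu_\theta\in\D_L$ for all $\nu\in\D_2$ and $\theta\in\Lambda$. Unless stated otherwise, constants, including those implicit in $\lesssim$ and $\asymp$, depend only on the family, on $L$, and on the fixed numbers $k,\delta,M$ in the statements.

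We denote by $\|\cdot\|$ the $L^2$ norm for Lebesgue measure. The distance $W_2$ is the $L^2$ distance between quantile functions. For laws with densities bounded above and below, the d.f.'s are bi-Lipschitz, and hence
\begin{equation}\label{equiv}
W_2(\mu_1,\mu_2)\asymp\|F_1-F_2\|.
\end{equation}

Let $\mu_j$ be the law of the $j$-th sample and $\mu_{n,j}$ its empirical measure. With $\#$ denoting image measure, the criterion of \cite{BLL} at $t\in\Lambda^J$ is
\begin{equation}\label{U}
U(t)=\inf_\nu\frac1J\sum_{j}W_2^2(\varphi_{t_j\#}\mu_j,\nu)=\frac1{2J^2}\sum_{j,l}W_2^2(\varphi_{t_j\#}\mu_j,\varphi_{t_l\#}\mu_l).
\end{equation}
Its empirical version is $U_n$, and we put $\Delta=\inf_{\Lambda^J}U$. For $B\ge1$ and $\rho>0$ our hypotheses are
\begin{align*}
\Hy_0(B):&\quad \mu_j=\mu_{\theta_j},\ \ \mu\in\D_2,\ \ \theta_j\text{ i.i.d.\ in }[-1,1]\text{ with density at most }B;\\
\Hy_1(\rho):&\quad \mu_1,\dots,\mu_J\in\D_L,\ \ \Delta\ge\rho.
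\end{align*}
Both $\mu$ and the density of the $\theta_j$ are unknown. The \emph{risk} of a test is the sum of its worst-case error probabilities under the two hypotheses. We write $\rho^*(n,J,B)$ for the infimum of those $\rho$ for which some test has risk at most $1/2$.

The statistic of \cite{BLL} provides the benchmark. As in the proof of their Theorem 5.3, the triangle inequality gives
$$\big|(\inf U_n)^{1/2}-\Delta^{1/2}\big|^2\lesssim \frac1J\sum_jW_2^2(\mu_{n,j},\mu_j).$$
The right-hand side has mean $O(1/n)$, because the quantile functions are $L$-Lipschitz and the mean is $1/(6n)$ for the uniform law (\cite{BL}, Theorem 4.7). Rejecting when $n\inf U_n$ exceeds a large constant therefore shows that
\begin{equation}\label{bench}
\rho^*(n,J,B)\lesssim1/n.
\end{equation}
This test is valid for arbitrary $\theta_j\in\Lambda$. We will compare \eqref{bench} with
$$\rho_k=\rho_k(n,B)=\frac1n\Big(\frac{B^2}{n}\Big)^{\gamma},\qquad\gamma=\frac1{k+1},\qquad1\le B\le\sqrt n.$$

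\section{Lower bounds}\label{s:lower}
We begin with two templates that cannot be aligned, but that generate almost the same data. Fix a $C^\infty$ probability density $\chi$ on $\R$, supported in $[-1,1]$ and bounded by $1$.

\begin{prop}\label{p:example}
Assume \textbf{A1} and \textbf{C}$_k$, and fix $\delta\in(0,1/4]$ and $M\ge1$. For $n$ large enough and $1\le B\le\sqrt n$, there are $\mu^+,\mu^-\in\D_2$ with $C^\infty$ densities on $[0,1]$ and the following properties.
\begin{enumerate}
\item[i)] Draw $\theta$ with density $B\chi(B\,\cdot)$, and then $n$ observations from $\mu^\pm_\theta$. The resulting densities $P^\pm$ on $[0,1]^n$ satisfy $\|P^+-P^-\|_{L^1}\le n^{-M-1}$.
\item[ii)] For all $\theta,\theta',t,t'\in\Lambda$, we have $W_2^2(\varphi_{t\#}\mu^+_\theta,\varphi_{t'\#}\mu^-_{\theta'})\gtrsim n^{-4\delta}\rho_k$.
\end{enumerate}
\end{prop}

An informal calculation explains the rate. We perturb the uniform density by an oscillation of amplitude $\pm a$ and frequency $\omega$, on a window of length $\ell$ around $x_0$. This moves the template by $a^2\ell/\omega^2$ in squared distance. A change of order $1/\omega$ in $\theta$ reverses the sign of the oscillation, so the sign is lost unless $\theta$ can be located to that accuracy by other means. With the phase frozen, the Fisher information about $\theta$ is at most of order
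$$1+a^2/\ell+a^2\omega^2\ell^{2k+1}/B^2.$$
The second term comes from the motion of the window and the third from the twist. Keeping both bounded with $\omega\approx\sqrt n$ leads to $a^2\approx\ell$ and $\ell^{k+1}\approx B/\sqrt n$, which gives $\rho_k$.

\begin{theo}\label{t:lower}
Assume \textbf{A1} and \textbf{C}$_k$, and fix $\delta>0$ and $M\ge1$. For $n$ large enough, $2\le J\le n^M$ and $1\le B\le\sqrt n$:
\begin{enumerate}
\item[i)] every test of $\Hy_0(B)$ against $\Hy_1(n^{-\delta}\rho_k)$ has risk at least $1-1/n$;
\item[ii)] every estimator $\hat\mu$ satisfies $\sup_{\Hy_0(B)}\E W_2^2(\hat\mu,\mu)\ge n^{-\delta}\rho_k$.
\end{enumerate}
\end{theo}

Note that $\rho_1(n,\sqrt n)=1/n$, and that a test which is valid for all deterministic parameters is valid under $\Hy_0(\sqrt n)$. Also, $\tau\equiv0$ implies \textbf{C}$_k$ for every $k$. This gives two situations in which the exponent in \eqref{bench} is the best possible.

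\begin{cor}\label{c:one}
Assume \textbf{A1} and $2\le J\le n^M$. If the null hypothesis allows arbitrary $\theta_j\in[-1,1]$, the optimal separation is $n^{-1+o(1)}$. If $\tau\equiv0$, then $\rho^*(n,J,B)=n^{-1+o(1)}$ for all $1\le B\le\sqrt n$.
\end{cor}

\section{Testing and estimation procedures}\label{s:test}
\subsection{A corrected alignment criterion}
Put $\eps=n^{-1/2}\log n$, and choose powers of two $\Omega\asymp\eps^{-1/2}$ and $N\asymp\eps^{-1-\gamma}$. Outside $[0,1]$ we extend densities, $w$ and $R_\theta$ by zero, and deformations by the identity. For a signed measure $\sigma$ let
$$\|\sigma\|_*=\sup\Big\{\int u\,d\sigma:\ u\in H^1(\R),\ \|u\|^2+N^{-2}\|u'\|^2\le1\Big\}.$$
This is an $L^2$ norm on densities in which frequencies above $N$ are damped.

Consider a candidate template $\nu\in\D_2$, with d.f.\ $G$ and density $g$. Let $\Psi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $g_\omega=g*\omega\Psi(\omega\,\cdot)$, and define, for $\theta\in[-1,1]$,
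$$v_\theta=R_\theta\,g_\Omega,\qquad\lambda=\|w(g_N-g_\Omega)\|^2,$$
$$r(\theta)=\max\{|t-\theta|:\ t\in[-1,1],\ \|\nu_t-\nu_\theta\|_*\le\eps\}.$$
Here $v_\theta$ is a smoothed tangent to the model, and $\lambda$ measures the fine structure of $\nu$. The number $r(\theta)$ bounds the accuracy with which one sample locates $\theta$. The main estimate says that $\lambda$ and $r$ cannot both be large, except on a small set of parameters.

\begin{prop}\label{p:key}
Assume \textbf{A1} and \textbf{T}$_k$, and let $n$ be large enough. For $\nu\in\D_2$ and $\eta>0$, let $p$ be the Lebesgue measure of $\{\theta:\eta<r(\theta)\le2\eta\}$. Then
$$\lambda\,\eta^2p^{2\gamma}\lesssim\eps^{2+2\gamma}.$$
\end{prop}

To compare one sample with $\nu$, take three disjoint blocks of size $\lfloor n/3\rfloor$, with empirical measures $P^{(i)}$ and d.f.'s $F^{(i)}$. The first block gives a minimum distance estimate of the parameter, in the manner of \cite{Yat}. For $s,t$ in a grid of $[-1,1]$ with mesh $n^{-2}$, let $u_{s,t}$ attain the supremum defining $\|\nu_s-\nu_t\|_*$. Let $\hat\theta$ minimize over the grid
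$$\theta\mapsto\max_{s,t}\Big|\int u_{s,t}\,d(P^{(1)}-\nu_\theta)\Big|.$$
Set $Z_i=F^{(i)}\circ\varphi_{\hat\theta}^{-1}-G$ and
$$\Q(Z,Z')=\langle Z,Z'\rangle-\frac{\langle Z,v_{\hat\theta}\rangle\langle Z',v_{\hat\theta}\rangle}{\|v_{\hat\theta}\|^2+\lambda},$$
so that
\begin{equation}\label{ridge}
\Q(Z,Z)=\min_{b\in\R}\big\{\|Z-bv_{\hat\theta}\|^2+\lambda b^2\big\}.
\end{equation}
Fix a large constant $K$. If $\|Z_1\|>K\eps$, put $S(\nu)=\eps^2$. Otherwise let $S(\nu)$ be $\Q(Z_2,Z_3)$ clipped to the interval $[-(K+2)^2\eps^2,(K+2)^2\eps^2]$. Using two independent blocks removes the bias of order $1/n$.

For a law $P$ with d.f.\ $F$, put $d(P,\nu)=\min_{t\in\Lambda}\|F-G\circ\varphi_t\|$. With $S_j(\nu)$ computed from the $j$-th sample, our criterion is
$$T_n(\nu)=\frac1J\sum_{j=1}^J\Big\{S_j(\nu)+\big(d(\mu_{n,j},\nu)-2\eps\big)_+^2\Big\}.$$
We minimize it over an $n^{-5/4}$-net $\mathcal N\subset\D_2$ for the uniform distance between d.f.'s. These d.f.'s are $2$-Lipschitz, so we can take $\log|\mathcal N|\lesssim n^{5/4}$.

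\subsection{Goodness of fit}
\begin{theo}\label{t:test}
Assume \textbf{A1} and \textbf{T}$_k$. Let $n$ be large enough, $J\ge n^{9/4}$ and $1\le B\le\sqrt n$. The test of $\Hy_0(B)$ against $\Hy_1(\rho_k\log^6n)$ that rejects when $\min_{\mathcal N}T_n>\rho_k\log^5n$ has risk $O(1/\log n)$.
\end{theo}

\subsection{Estimation of the template}
To recover $\mu$ itself we need an identifiability condition, namely
\begin{equation}\tag{\textbf{A2}}
\theta\mapsto A(\theta,1)-A(\theta,0)\text{ is strictly monotone on }\Lambda.
\end{equation}
It follows from \textbf{T}$_1$, and it holds for the flows of $w(x)\exp\{\theta(x-1/3)^k\}$.

\begin{theo}\label{t:est}
Assume \textbf{A1}, \textbf{A2} and \textbf{T}$_k$, fix $B\ge1$, and let $\hat\mu$ minimize $T_n$ over $\mathcal N$. For $n$ large enough and $J\ge n^{9/4}$,
$$\sup_{\Hy_0(B)}\E W_2^2(\hat\mu,\mu)\le C_B\,n^{-1-1/(k+1)}\log^4n.$$
\end{theo}

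Together with Theorem~\ref{t:lower}, these results determine the exponents.

\begin{cor}
Assume \textbf{A1}, \textbf{C}$_k$ and \textbf{T}$_k$. Uniformly in $n^{9/4}\le J\le n^M$ and $1\le B\le\sqrt n$,
$$\rho^*(n,J,B)=n^{-1+o(1)}\big(B^2/n\big)^{1/(k+1)}.$$
If \textbf{A2} also holds and $B$ is fixed, the minimax value of $\E W_2^2(\hat\mu,\mu)$ is $n^{-1-1/(k+1)+o(1)}$. For $k=1$, conditions \textbf{C}$_1$, \textbf{T}$_1$ and \textbf{A2} all hold as soon as the twist has no zero.
\end{cor}

\begin{remark}
These are worst-case rates over a class with no bound on derivatives, and the templates of Proposition~\ref{p:example} vary with $n$. We do not determine the factor $n^{o(1)}$, the least $J$ at which the improved exponents are reached, or the exponents for families that satisfy \textbf{T}$_k$ but not \textbf{C}$_k$. The procedures search an exponentially large net, and their purpose is to show that the lower bounds are sharp.
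\end{remark}

\section{Appendix}\label{s:append}
In this section $n$ is always taken large enough. We first collect some elementary facts.

By duality, $\|\sigma\|_*^2=\frac1{2\pi}\int|\hat\sigma(\xi)|^2(1+\xi^2/N^2)^{-1}d\xi$. From the definition, bi-Lipschitz changes of variable alter $\|\cdot\|_*$ by a bounded factor. If $\sigma$ is a difference of two laws on $[0,1]$ and $F_\sigma$ is its d.f., integration by parts gives
\begin{equation}\label{norms}
\|F_\sigma\|\lesssim\|\sigma\|_*\le N\|F_\sigma\|.
\end{equation}
By \textbf{A1}, $\|G\circ\varphi_t-G\circ\varphi_\theta\|\asymp|t-\theta|$. Hence $r(\theta)\lesssim\eps$. Also, $r$ is upper semicontinuous and $\lambda\lesssim1$.

Write $\zeta_{\theta,b}=\varphi_{\theta+b}\circ\varphi_\theta^{-1}$. For small $b$, the displacement $V=\zeta_{\theta,b}-\id$ satisfies
\begin{equation}\label{V}
V=bR_\theta+O(b^2w),\qquad|V|\asymp|b|w,\qquad|V'|\lesssim|b|.
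\end{equation}
Whenever $|V|\le w/2$ and $|V'|\le1/2$, we have $w(x+tV(x))\asymp w(x)$ for $t\in[0,1]$. A change of variable then gives, for any $f$,
\begin{equation}\label{shift}
\|w\cdot f\circ(\id+tV)\|\lesssim\|wf\|.
\end{equation}

\begin{lem}\label{l:lin}
For $\nu\in\D_2$, $\theta\in[-1,1]$ and $|b|\lesssim\eps$,
$$\|G\circ\zeta_{\theta,b}-G-bv_\theta\|^2\lesssim\eps^{2+2\gamma}+\lambda b^2.$$
\end{lem}
\begin{proof}
Let $G_\omega=G*\omega\Psi(\omega\,\cdot)$, and split $G=G_\Omega+(G_N-G_\Omega)+(G-G_N)$. We bound the increment of each term between $x$ and $x+V(x)$. Since $\|g_\Omega'\|_\infty\lesssim\Omega$, the first increment is $bv_\theta+O(b^2\Omega)$, and $b^2\Omega\lesssim\eps^{3/2}\le\eps^{1+\gamma}$. The second is $V\int_0^1(g_N-g_\Omega)\circ(\id+tV)\,dt$, whose norm is $O(|b|\sqrt\lambda)$ by \eqref{V} and \eqref{shift}. The third is $O(1/N)$ because $G$ is Lipschitz.
\end{proof}

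\begin{lem}\label{l:bern}
Let $\kappa$ be a fixed Schwartz function with Fourier transform supported in $[1/2,2]$. Put $\kappa_\omega=\omega\kappa(\omega\,\cdot)$ and $h=\kappa_\omega*g$, where $\|g\|\le2$. For every bounded real Lipschitz function $m$,
\begin{enumerate}
\item[i)] $\|mh'\|\ge\frac\omega2\|mh\|-C\Lip(m)$, and $\|mh^{(i)}\|\lesssim\omega^i\|mh\|+\omega^{i-1}\Lip(m)$ for $i=1,2$;
\item[ii)] $\int m^2\im(h'\bar h)\ge\frac\omega8\|mh\|^2-C\Lip(m)^2/\omega$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $f=\kappa_\omega*(mg)$. The function $mh^{(i)}-f^{(i)}$ is obtained from $g$ through the kernel $(m(x)-m(y))\kappa_\omega^{(i)}(x-y)$. By Young's inequality its norm is $O(\omega^{i-1}\Lip(m))$, for $i=0,1,2$. The spectrum of $f$ lies in $[\omega/2,2\omega]$, so
$$\tfrac\omega2\|f\|\le\|f'\|,\qquad\|f^{(i)}\|\le(2\omega)^i\|f\|,\qquad\textstyle\int\im(f'\bar f)\ge\frac\omega2\|f\|^2.$$
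This proves i). It also bounds the integral in ii) from below by $\frac\omega2\|f\|^2-C\Lip(m)\|f\|-C\Lip(m)^2/\omega$, and ii) follows.
\end{proof}

\pf{Proposition \ref{p:example}} With $x_0$ as in \textbf{C}$_k$, set
$$\ell=\tfrac12\min(x_0,1-x_0)\,(B/\sqrt n)^{\gamma},\qquad\omega=n^{1/2+\delta},\qquad a=n^{-\delta}\sqrt\ell.$$
Then $\ell\gtrsim n^{-1/4}$ and $\ell^2/n\asymp\rho_k$. Define
$$H(x)=\int_{x_0}^x\frac{dy}{R_0(y)},\qquad T(\theta)=\int_0^\theta\frac{R_t(x_0)}{R_0(x_0)}\,dt,\qquad\chi_\ell(x)=\chi\Big(\frac{x-x_0}\ell\Big).$$
Let $u=(a/\omega)\chi_\ell\sin(\omega H)$, and let $\mu^\pm$ have d.f.\ $G^\pm=\id\pm u$. Since $\omega\ell\to\infty$, we have $|u'|\lesssim a\to0$, so $\mu^\pm\in\D_2$. For the same reason,
\begin{equation}\label{size}
\|u\|^2\asymp a^2\ell/\omega^2\asymp n^{-4\delta}\rho_k.
\end{equation}

To prove i), we treat the fast phase as a separate parameter $\beta\in\R$. Put
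$$\Phi(\theta,y)=\omega\{H(\varphi_\theta(y))-T(\theta)\},\qquad f_{\theta,\beta}(y)=\partial_y\Big[\varphi_\theta(y)+\frac a\omega\chi_\ell(\varphi_\theta(y))\sin(\Phi(\theta,y)+\beta)\Big].$$
Each $f_{\theta,\beta}$ is a probability density bounded away from zero. It is the density of $\mu^+_\theta$ when $\beta=\omega T(\theta)$, and of $\mu^-_\theta$ when $\beta=\omega T(\theta)+\pi$. We claim that, for each fixed $i\ge1$,
\begin{equation}\label{slow}
\|\partial_\theta^if_{\theta,\beta}\|\lesssim n^{(i-1)/2}\qquad\text{for }|\theta|\le1/B,\ \beta\in\R.
\end{equation}

Write $x=\varphi_\theta(y)$. Then
$$f_{\theta,\beta}(y)=\varphi_\theta'(y)+a\,\varphi_\theta'(y)\big\{\chi_\ell(x)H'(x)\cos(\Phi+\beta)+\omega^{-1}\chi_\ell'(x)\sin(\Phi+\beta)\big\}.$$
The first term has bounded derivatives, and the second vanishes unless $|x-x_0|\le\ell$. On that window, \textbf{C}$_k$ and the identity $R_\theta/R_0=\exp\int_0^\theta\partial_tA\,dt$ give
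$$|\partial_\theta\Phi|=\omega\Big|\frac{R_\theta(x)}{R_0(x)}-\frac{R_\theta(x_0)}{R_0(x_0)}\Big|\lesssim\frac{\omega\ell^k}B\lesssim D,\qquad\text{where }D=\frac{n^\delta}\ell\lesssim\sqrt n.$$
Higher $\theta$-derivatives of $\Phi$ are $O(\omega)$. The $i$-th $\theta$-derivatives of $\chi_\ell(x)$ and $\omega^{-1}\chi_\ell'(x)$ are $O(\ell^{-i})$. So each of these derivatives of order $i\ge1$ is $O(Dn^{(i-1)/2})$. Since $D\lesssim\sqrt n$, a product of such derivatives with total order $i$ obeys the same bound. The $i$-th derivative of the second term therefore has norm $O(a\sqrt\ell\,Dn^{(i-1)/2})$. As $a\sqrt\ell\,D=1$, this proves \eqref{slow}.

Next let $s_i=\partial_\theta^if/f$, where $f=f_{\theta,\beta}$. These functions are centered under $f$. By Leibniz's rule, $\partial_\theta^q(f^{\otimes n})/f^{\otimes n}$ is a linear combination, with coefficients depending only on $q$, of the sums
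$$\sum_{l_1<\dots<l_m}s_{i_1}(y_{l_1})\cdots s_{i_m}(y_{l_m}),\qquad i_1+\dots+i_m=q,\quad i_1,\dots,i_m\ge1.$$
The terms of each sum are orthogonal in $L^2(f^{\otimes n})$. By \eqref{slow} the sum has norm $O(n^{m/2}n^{(q-m)/2})$ in that space. Consequently
\begin{equation}\label{tensor}
\|\partial_\theta^q f_{\theta,\beta}^{\otimes n}\|_{L^1}\lesssim n^{q/2}.
\end{equation}

We now change variable to $s=T(\theta)$, noting that $T$ is smooth with $T'>0$. The density $\tilde\chi$ of $s$ is supported in an interval of length $O(1/B)$ and satisfies $|\tilde\chi^{(i)}|\lesssim B^{1+i}$. Consider the $L^1$-valued function
$$\mathbf F(s,\beta)=\tilde\chi(s)\big(f_{\theta,\beta}^{\otimes n}-f_{\theta,\beta+\pi}^{\otimes n}\big),\qquad\theta=T^{-1}(s).$$
We have $P^+-P^-=\int\mathbf F(s,\omega s)\,ds$ and $\mathbf F(s,\beta+\pi)=-\mathbf F(s,\beta)$. Translating $s$ by $i\pi/\omega$ and averaging over $i$ with binomial weights, we obtain
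$$P^+-P^-=2^{-q}\int\sum_{i=0}^q(-1)^i\binom qi\mathbf F(s+i\pi/\omega,\omega s)\,ds.$$
The sum is a difference of order $q$ in the first variable alone, and it vanishes outside an interval of length $O(1/B)$. By \eqref{tensor} and $B\le\sqrt n$, we have $\|\partial_s^q\mathbf F\|_{L^1}\lesssim Bn^{q/2}$. Thus $\|P^+-P^-\|_{L^1}\lesssim(\sqrt n/\omega)^q=n^{-q\delta}$, and i) follows by taking $q>(M+1)/\delta$.

For ii), by \eqref{equiv}, \eqref{size} and a change of variable, it suffices to show that $\|G^+\circ\psi-G^-\|\ge\|u\|$ for diffeomorphisms $\psi=\id+V$ in a bounded subset of $C^3[0,1]$. We have
$$G^+\circ\psi-G^-=V+2u+O(a|V|).$$
Three integrations by parts give $|\langle V,u\rangle|\lesssim(a\ell/\omega)(\omega\ell)^{-3}$. This is $o(\|u\|^2)$, since $a\omega^2\ell^3\gtrsim n^{1/8}$. Hence $\|V+2u\|^2\ge\|V\|^2+3\|u\|^2$, and the claim follows because $a\to0$. \fin

\pf{Theorem \ref{t:lower}} We may assume $\delta\le1$. Apply Proposition~\ref{p:example} with $\delta/5$ in place of $\delta$. The density $(P^+)^{\otimes J}$ belongs to $\Hy_0(B)$. Replacing $\lfloor J/2\rfloor$ of its factors by $P^-$ changes it by at most $1/n$ in $L^1$. The new density is a mixture over configurations $(\mu_1,\dots,\mu_J)$ in which at least $4J^2/9$ ordered pairs have opposite signs. By \eqref{U} and part ii) of the proposition, each configuration has $\Delta\gtrsim n^{-4\delta/5}\rho_k$, and so belongs to $\Hy_1(n^{-\delta}\rho_k)$. This proves i).

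The densities $(P^+)^{\otimes J}$ and $(P^-)^{\otimes J}$ are also within $1/n$ in $L^1$. Under one of them, any estimator errs by at least $W_2(\mu^+,\mu^-)/2$ with probability at least $(1-1/n)/2$. This proves ii). \fin

\pf{Proposition \ref{p:key}} We may assume $p>0$, so that $\eta\lesssim\eps$. Since $\lambda\lesssim1$, we may also assume $p\ge C_1\eps$ for a large constant $C_1$. Cut $[-1,1]$ into intervals of a small fixed length $c_0$. In one of them we find $\theta_1,\theta_2$ with $\eta<r(\theta_i)\le2\eta$ and
$$p\lesssim s:=|\theta_1-\theta_2|\le c_0.$$
Take $b_i$ with $|b_i|=r(\theta_i)$ and $\|\nu_{\theta_i+b_i}-\nu_{\theta_i}\|_*\le\eps$, and put $\zeta_i=\zeta_{\theta_i,b_i}$. Taking images under $\varphi_{\theta_i}$, we get
\begin{equation}\label{almost}
\|(g\circ\zeta_i)\zeta_i'-g\|_*\lesssim\eps,\qquad i=1,2.
\end{equation}

For a power of two $\omega\in(\Omega,N]$, let $h=\kappa_\omega*g$ be the positive frequency part of $g_\omega-g_{\omega/2}$. The kernel $\kappa$ is as in Lemma~\ref{l:bern}. Put $E=E_\omega=\|wh\|$, so that $\sqrt\lambda\le2\sum_\omega E_\omega$. We will prove, for a small constant $c_1$, that
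\begin{equation}\label{goal}
E_\omega\lesssim\frac\eps{\eta\,\omega}\quad\text{if }\omega\le\frac{c_1}\eps,\qquad\qquad E_\omega\lesssim\frac\eps\eta\,(s\omega)^{-\gamma}\quad\text{if }\omega>\frac{c_1}\eps.
\end{equation}
Summing the two geometric series then gives
$$\sqrt\lambda\lesssim\frac\eps\eta\big\{\eps^{1/2}+(\eps/p)^\gamma\big\}\lesssim\frac\eps\eta\,(\eps/p)^\gamma,$$
which is the proposition.

Both bounds in \eqref{goal} hold if $E\lesssim1/\omega$. So we assume that $\omega E$ exceeds a large constant. Lemma~\ref{l:bern} i) then yields
\begin{equation}\label{bern}
\|wh'\|\asymp\omega E,\qquad\|wh''\|\lesssim\omega^2E.
\end{equation}

\emph{Step 1: $h$ is nearly invariant.} We have $h(\zeta_i(x))=\int\kappa_\omega(\zeta_i(x)-\zeta_i(y))\,g(\zeta_i(y))\zeta_i'(y)\,dy$. By \eqref{V}, $\zeta_i(x)-\zeta_i(y)=(x-y)(1+O(\eps))$. The kernel in this integral therefore differs from $\kappa_\omega(x-y)$ by $O(\eps\omega(1+\omega|x-y|)^{-2})$. Young's inequality gives
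$$\|h\circ\zeta_i-\kappa_\omega*((g\circ\zeta_i)\zeta_i')\|\lesssim\eps.$$
Since $\omega\le N$, \eqref{almost} and Plancherel's identity now give $\|h\circ\zeta_i-h\|\lesssim\eps$. Introduce the unitary operators $\mathcal U_\zeta f=(f\circ\zeta)\sqrt{\zeta'}$ on $L^2(\R)$. As $\zeta_i'=1+O(\eps)$ and $\|h\|\lesssim1$, we also have
\begin{equation}\label{unit}
\|\mathcal U_{\zeta_i}h-h\|\lesssim\eps.
\end{equation}

\emph{Step 2: low frequencies.} Taylor's formula, together with \eqref{V}, \eqref{shift} and \eqref{bern}, gives
$$\|h\circ\zeta_1-h\|\ge c\eta\omega E-C\eta^2\omega^2E.$$
If $\omega\le c_1/\eps$ with $c_1$ small, the second term is at most half of the first. Step 1 then gives the first bound in \eqref{goal}.

\emph{Step 3: the commutator.} Let $\xi=\zeta_1^{-1}\circ\zeta_2^{-1}\circ\zeta_1\circ\zeta_2=\id+D$. On $[0,1]$, $D$ is a smooth function of $(\theta_1,\theta_2,b_1,b_2,x)$. It vanishes if $b_1=0$ or $b_2=0$. By the chain rule, $D=D'=0$ at the common fixed points $0$ and $1$. Hence $D/(b_1b_2w^2)$ is smooth. Its value at $b_1=b_2=0$ is
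$$w^{-2}\big(R_{\theta_1}'R_{\theta_2}-R_{\theta_2}'R_{\theta_1}\big)=e^{A(\theta_1,\cdot)+A(\theta_2,\cdot)}\int_{\theta_2}^{\theta_1}\tau(t,\cdot)\,dt.$$
We can therefore write
$$D=\pm\beta w^2\Gamma,\qquad\beta=|b_1b_2|s\asymp\eta^2s,\qquad\big\|\Gamma-e^{2A(\theta_1,\cdot)}\tau(\theta_1,\cdot)\big\|_{C^k}\lesssim s+\eps/s.$$
Choose $c_0$ small and then $C_1$ large. By \textbf{T}$_k$ and compactness, there is $c_2>0$ such that $\max_{0\le i<k}|\Gamma^{(i)}|\ge4c_2$ on $[0,1]$, and $|\Gamma|\ge4c_2$ on fixed neighborhoods of $0$ and $1$. We extend $\Gamma$ to $\R$ by its values at the endpoints.

Define $\ell$ by $s\omega\ell^{k+1}=K_1$, where $K_1\ge1$ is a constant to be chosen. The second bound in \eqref{goal} amounts to $E\lesssim\ell\eps/\eta$. Since $E\lesssim1\lesssim\eps/\eta$, we may assume that $\ell$ is below a small fixed constant. Note that $\ell\ge\omega^{-\gamma}\ge N^{-\gamma}\gtrsim\eps^{3/4}$. Until $K_1$ is chosen, implicit constants do not depend on it.

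Let $\mathcal Z=\{|\Gamma|\le c_2\ell^{k-1}\}$, and let $\mathcal Z_\ell$ be its $\ell$-neighborhood. Cut $[0,1]$ into boundedly many intervals, on each of which $|\Gamma^{(i)}|\ge2c_2$ for some $i<k$. If $i=0$, the interval misses $\mathcal Z$. Otherwise, by Rolle's theorem, it meets $\mathcal Z$ in boundedly many intervals. A difference of order $i$ shows that each of these has length $O(\ell^{(k-1)/i})=O(\ell)$. Thus $\mathcal Z_\ell$ is covered by $O(1)$ intervals of length $O(\ell)$, and it stays away from $0$ and $1$. It is empty if $k=1$.

\emph{Step 4: the energy outside $\mathcal Z_\ell$.} Let $\vartheta$ be either of the two functions
$$\min\{1,\operatorname{dist}(\cdot,\mathcal Z)/\ell\}\,\mathbf 1_{\{\pm\Gamma>0\}},$$
with $\operatorname{dist}(\cdot,\emptyset)=\infty$, and put $f=\vartheta h$. Since $\Lip(\vartheta)\le1/\ell$, \eqref{V} and \eqref{unit} give
$$\|\mathcal U_{\zeta_i}f-f\|\lesssim\eps+\eta E/\ell.$$
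For a unitary operator $\mathcal U$, let $I(\mathcal U)=\im\langle\mathcal Uf,f\rangle$. Then $I(\mathcal U^{-1})=-I(\mathcal U)$, and
$$|I(\mathcal U\mathcal U')-I(\mathcal U)-I(\mathcal U')|=|\im\langle\mathcal U'f-f,\mathcal U^{-1}f-f\rangle|\le\|\mathcal Uf-f\|\,\|\mathcal U'f-f\|.$$
The operator $\mathcal U_\xi$ is a product of $\mathcal U_{\zeta_1}$, $\mathcal U_{\zeta_2}$ and their inverses, each taken once. The first order terms cancel, and we are left with
\begin{equation}\label{upperI}
|I(\mathcal U_\xi)|\lesssim\eps^2+\eta^2E^2/\ell^2.
\end{equation}

On the other hand,
$$I(\mathcal U_\xi)=\int\sqrt{1+D'}\;(\vartheta\circ\xi)\,\vartheta\,\im\{(h\circ\xi-h)\bar h\}.$$
The real factor in front is $\vartheta^2+O(\beta/\ell)$, and $1/\ell\le\omega$. Taylor's formula, with \eqref{shift} and \eqref{bern}, therefore gives
$$I(\mathcal U_\xi)=\pm\beta\int m^2\im(h'\bar h)+O(\beta^2\omega^2E^2),\qquad m=\vartheta w|\Gamma|^{1/2}.$$
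Here we used that $\Gamma$ has constant sign where $\vartheta>0$. On that set $|\Gamma|\ge c_2\ell^{k-1}$, so
$$\|mh\|^2\gtrsim\ell^{k-1}\|\vartheta wh\|^2,\qquad\Lip(m)^2\lesssim\ell^{-2}+\ell^{1-k}\lesssim\ell^{-k-1}.$$
Combining Lemma~\ref{l:bern} ii) with \eqref{upperI}, we find
$$\beta\omega\ell^{k-1}\|\vartheta wh\|^2\lesssim\eps^2+\frac{\eta^2E^2}{\ell^2}+\frac{\beta}{\omega\ell^{k+1}}+\beta^2\omega^2E^2.$$
Divide by $\beta\omega\ell^{k-1}\asymp K_1\eta^2/\ell^2$. The third term becomes $\omega^{-2}\ell^{-2k}\le\ell^2$. The coefficient of $E^2$ in the last term becomes
$$\beta\omega\ell^{1-k}\lesssim K_1\eps^2\ell^{-2k}\le K_1\eps^2N^{2(1-\gamma)}\lesssim K_1\eps^{2\gamma^2}.$$
Adding over the two choices of $\vartheta$, we obtain
\begin{equation}\label{outside}
\int_{\mathcal Z_\ell^c}w^2|h|^2\lesssim(\ell\eps/\eta)^2+\big(K_1^{-1}+K_1\eps^{2\gamma^2}\big)E^2.
\end{equation}

\emph{Step 5: the energy inside $\mathcal Z_\ell$.} Away from $0$ and $1$, the map $\zeta_1$ moves points in a fixed direction by steps of order $\eta$. An orbit thus visits $\mathcal Z_\ell$ at most $O(\ell/\eta)$ times. Choose an integer $t_0\asymp\ell/\eta$ that is at least twice this bound. For each $x\in\mathcal Z_\ell$, at least half of the points $\zeta_1^t(x)$, $1\le t\le t_0$, lie outside $\mathcal Z_\ell$. All of them are within $O(\ell)$ of $x$, where $w\asymp1$.

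By \eqref{unit}, $\|\mathcal U_{\zeta_1}^th-h\|\lesssim t\eps$. It follows that
$$\int_{\mathcal Z_\ell}|h|^2\le\frac2{t_0}\sum_{t=1}^{t_0}\int_{\mathcal Z_\ell\setminus\zeta_1^{-t}(\mathcal Z_\ell)}|h|^2\lesssim(t_0\eps)^2+\frac1{t_0}\sum_{t=1}^{t_0}\int_{\zeta_1^t(\mathcal Z_\ell)\setminus\mathcal Z_\ell}|h|^2\lesssim\Big(\frac{\ell\eps}\eta\Big)^2+\int_{\mathcal Z_\ell^c}w^2|h|^2.$$
So $E^2$ itself is bounded by a constant times the right-hand side of \eqref{outside}. Taking $K_1$ large, and then $n$ large, we absorb the term in $E^2$ and get $E\lesssim\ell\eps/\eta$. This completes the proof of \eqref{goal}. \fin

\pf{Theorem \ref{t:test}} Consider first one sample, with law $P\in\D_L$ and d.f.\ $F$, and one candidate $\nu$. We use the inequality $\p(\|F_m-F\|_\infty>x)\le2e^{-2mx^2}$ for the empirical d.f.\ of $m$ observations, see \cite{Mas}. It shows that $\max_i\|F^{(i)}-F\|_\infty\le\eps$ outside an event of probability $O(n^{-10})$. When this bound holds and $\|Z_1\|\le K\eps$, clipping has no effect.

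Given the first block, $Z_2$ and $Z_3$ are independent with mean $Z=F\circ\varphi_{\hat\theta}^{-1}-G$. Also $|\Q(Z_2,Z_3)|\le1$. Therefore
\begin{equation}\label{meanS}
\E S(\nu)=\E\big[\eps^2\mathbf 1_{\{\|Z_1\|>K\eps\}}+\Q(Z,Z)\mathbf 1_{\{\|Z_1\|\le K\eps\}}\big]+O(n^{-10}).
\end{equation}

We bound this from below. Since $\int v_\theta=\int R_\theta g+O(1/\Omega)$, we have $\|v_\theta\|\gtrsim1$. If $\|Z\|\le(K+1)\eps$, the minimizer $b$ in \eqref{ridge} is thus $O(\eps)$, and $\hat\theta+b\in\Lambda$. Lemma~\ref{l:lin} then gives
$$d(P,\nu)^2\lesssim\|Z-(G\circ\zeta_{\hat\theta,b}-G)\|^2\lesssim\Q(Z,Z)+\eps^{2+2\gamma}.$$
Inserting this in \eqref{meanS}, we obtain, for all $P$ and $\nu$,
\begin{equation}\label{lowS}
\E S(\nu)\ge c\min\{d(P,\nu)^2,\eps^2\}-C\eps^{2+2\gamma}.
\end{equation}

For an upper bound, suppose that $P=\mu_\theta$ with $\theta\in[-1,1]$, and that the d.f.'s of $\mu$ and $\nu$ are within $n^{-5/4}$. Let $\theta'$ be the grid point nearest to $\theta$. By \eqref{norms} and $N\lesssim n^{3/4}$, the laws $P$, $\nu_\theta$ and $\nu_{\theta'}$ are within $O(n^{-1/2})$ of each other in $\|\cdot\|_*$.

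The $O(n^4)$ functions $u_{s,t}$ have variance at most $L$ under $P$ and are bounded by $\sqrt N$. By Bernstein's inequality, with probability $1-O(n^{-10})$,
$$\max_{s,t}\Big|\int u_{s,t}\,d(P^{(1)}-P)\Big|\lesssim\sqrt{\log n/n}=o(\eps).$$
On this event the function minimized by $\hat\theta$ is $o(\eps)$ at $\theta'$, hence also at $\hat\theta$. Testing against $u_{\hat\theta,\theta'}$ shows that $\|\nu_{\hat\theta}-\nu_\theta\|_*\le\eps$.

So $b=\theta-\hat\theta$ satisfies $|b|\le r(\theta)\lesssim\eps$, and $Z=G\circ\zeta_{\hat\theta,b}-G+O(n^{-5/4})$. In particular, we can fix $K$ so that $\|Z_1\|\le K\eps$ with probability $1-O(n^{-10})$. Using this $b$ in \eqref{ridge}, Lemma~\ref{l:lin} and \eqref{meanS} yield
\begin{equation}\label{upS}
\E S(\nu)\le C\{\eps^{2+2\gamma}+\lambda r(\theta)^2\}.
\end{equation}
Now let $\theta$ have density at most $B$. In the notation of Proposition~\ref{p:key},
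$$\p(\eta<r(\theta)\le2\eta)\le\min(1,Bp)\le(Bp)^{2\gamma}.$$
Summing that proposition over the dyadic values of $\eta$ between $1/n$ and $C\eps$ gives
\begin{equation}\label{meanr}
\E\,\lambda r(\theta)^2\lesssim n^{-2}+B^{2\gamma}\eps^{2+2\gamma}\log n\lesssim\rho_k\log^4n.
\end{equation}

We return to the $J$ samples and work conditionally on $\mu_1,\dots,\mu_J$. Let $z_j$ be the uniform distance between the d.f.'s of $\mu_{n,j}$ and $\mu_j$, and put
$$Y=\max_{\nu\in\mathcal N}\Big|\frac1J\sum_j\{S_j(\nu)-\E S_j(\nu)\}\Big|+\frac1J\sum_j(z_j-\eps)_+^2.$$
For each $\nu$, the $S_j(\nu)$ are independent and bounded by $C\eps^2$. Hoeffding's inequality and $J\ge n^{9/4}$ give
$$\E Y\lesssim\eps^2\sqrt{n^{5/4}/J}+n^{-10}\lesssim\eps^3.$$
For $d_j=d(\mu_j,\nu)$ we have
$$(d_j-3\eps)_+\le(d(\mu_{n,j},\nu)-2\eps)_++(z_j-\eps)_+,\qquad d_j^2\lesssim\min(d_j^2,\eps^2)+(d_j-3\eps)_+^2.$$
Together with \eqref{lowS}, these show that, simultaneously for all $\nu\in\mathcal N$,
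\begin{equation}\label{lowT}
T_n(\nu)\ge\frac cJ\sum_jd(\mu_j,\nu)^2-C\eps^{2+2\gamma}-Y.
\end{equation}
By \eqref{equiv} and \eqref{U}, the first term is at least a constant times $\Delta$. Since $\eps^3\le\eps^{2+2\gamma}\le\rho_k\log^3n$, Markov's inequality applied to $Y$ bounds the error of the second kind by $O(1/\log n)$.

Under $\Hy_0(B)$, take the element $\nu$ of $\mathcal N$ nearest to $\mu$. Then $(d(\mu_{n,j},\nu)-2\eps)_+\le(z_j-\eps)_+$, and \eqref{upS} gives
$$T_n(\nu)\le Y+\frac CJ\sum_j\{\eps^{2+2\gamma}+\lambda r(\theta_j)^2\}.$$
Integrating over the $\theta_j$ and using \eqref{meanr}, we conclude that
\begin{equation}\label{upT}
\E\big(\min_{\mathcal N}T_n\big)_+\lesssim\rho_k\log^4n.
\end{equation}
Markov's inequality now bounds the error of the first kind by $O(1/\log n)$. \fin

\pf{Theorem \ref{t:est}} Here constants may depend on $B$. By \eqref{lowT} and \eqref{upT},
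\begin{equation}\label{fit}
\E\,\frac1J\sum_jd(\mu_{\theta_j},\hat\mu)^2\lesssim\rho_k\log^4n.
\end{equation}
Let $\theta_1,\theta_2\in[-1,1]$ satisfy $|\theta_1-\theta_2|\ge1/(4B)$. We claim that, whenever $\theta_i+b_i\in\Lambda$,
\begin{equation}\label{ident}
|b_1|+|b_2|\lesssim\|\zeta_{\theta_1,b_1}-\zeta_{\theta_2,b_2}\|.
\end{equation}

If not, take a convergent sequence of parameters along which the ratio of the right-hand side to the left-hand side tends to zero. If $(b_1,b_2)\to0$, then \eqref{V} shows that $R_{\theta_1}$ and $R_{\theta_2}$ are proportional in the limit, contrary to \textbf{A2}. Otherwise, in the limit, $\zeta_{\theta_1,b_1}=\zeta_{\theta_2,b_2}$ with $(b_1,b_2)\ne0$. Differentiating $\partial_\theta\varphi_\theta=R_\theta\circ\varphi_\theta$ in $x$ at the endpoints gives
$$\log\zeta_{\theta,b}'(0)=\int_\theta^{\theta+b}e^{A(t,0)}dt,\qquad-\log\zeta_{\theta,b}'(1)=\int_\theta^{\theta+b}e^{A(t,1)}dt.$$
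Measure lengths on $\Lambda$ by $e^{A(t,0)}dt$. The two oriented intervals from $\theta_i$ to $\theta_i+b_i$ then have the same nonzero length and different origins. The strictly monotone function $e^{A(t,1)-A(t,0)}$ has the same integral over both, which is impossible. This proves \eqref{ident}.

Let $G_\mu$ and $\hat G$ be the d.f.'s of $\mu$ and $\hat\mu$, and put $d_i=d(\mu_{\theta_i},\hat\mu)$. Choose $b_i$ with $\|G_\mu-\hat G\circ\zeta_{\theta_i,b_i}\|\lesssim d_i$. As $\hat G$ is bi-Lipschitz, \eqref{ident} gives $|b_1|\lesssim d_1+d_2$. Hence
$$W_2(\hat\mu,\mu)\lesssim\|G_\mu-\hat G\|\lesssim d_1+|b_1|\lesssim d_1+d_2.$$
Each of the independent pairs $(\theta_{2i-1},\theta_{2i})$ is separated by $1/(4B)$ with probability at least $1/2$. Outside an event of probability $e^{-cJ}$, at least $J/8$ of them are separated. Averaging the square of the last inequality over these pairs, and using \eqref{fit} and $W_2\le1$, proves the theorem. \fin

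\end{document}
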